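\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode,float}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sA}{\mathscr{A}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\PC}{\mathscr{P}_{\mathscr{C}}}
\newcommand{\NC}{\mathscr{N}_{\mathscr{C}}}
\newcommand{\SM}{\mathscr{S}_{\mathscr{M}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{\bfseries An accelerated projection algorithm with momentum terms for quasimonotone variational inequalities with a nonvanishing operator}
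\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Convergence theorems for quasimonotone variational inequalities, such as that of Kumar, Soe and Vetrivel \cite{KSV}, often assume that the operator has no zero on the feasible set. This article shows that the assumption changes the complexity of the problem. A Lipschitz quasimonotone operator that is bounded away from zero satisfies a Harnack-type inequality. We use this inequality to analyse a projection algorithm with two momentum terms and a new rule for their weights. In a real Hilbert space, its iterates converge weakly and the residual of the last iterate is $o(1/k)$, as for the fastest methods for monotone operators. The algorithm reaches residual $\varepsilon$ in $O\big(LD/\varepsilon+L^2D^2/(\varepsilon\max\{m,\varepsilon\})\big)$ iterations, where $L$ is the Lipschitz constant, $D$ is the initial distance to a Minty solution, and $m$ is a lower bound for the norm of the operator. For fixed $m>0$, this improves the known order $\varepsilon^{-2}$ to the optimal order $\varepsilon^{-1}$. For $m\le\varepsilon$, the bound is optimal among deterministic methods up to a logarithmic factor.
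\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47J20, 49J40, 65K15, 65Y20.

\section{Introduction}
Throughout, $\sH$ is a real Hilbert space, $\sC\subset\sH$ is nonempty, closed and convex, and $\sA:\sH\to\sH$ is continuous. The variational inequality problem (VIP) asks for a point $p^*\in\sC$ with
\begin{equation}\label{vip}
\ip{\sA p^*}{p-p^*}\ge0\quad\forall p\in\sC .
\end{equation}
We measure the accuracy of $x\in\sC$ by the tangent residual
\[
r(x)=\inf\{\nm{\sA x+n}:n\in\NC(x)\},
\]
where $\NC(x)$ is the normal cone. This residual vanishes exactly at the solutions of \eqref{vip}, and it dominates the natural residual $\nm{x-\PC(x-\sA x)}$.

For an $L$-Lipschitz monotone operator, the classical scheme is the extragradient method of Korpelevich \cite{Kor}: $v_1\in\sC$, $\lambda\in(0,1/L)$,
\begin{equation}\label{eg}
\left\{\begin{aligned}
&z_k=\PC(v_k-\lambda\sA v_k),\\
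&v_{k+1}=\PC(v_k-\lambda\sA z_k),\quad k\ge1 .
\end{aligned}\right.
\end{equation}
Cai et al.\ \cite{COZ1} proved that $r(v_k)$ is nonincreasing along \eqref{eg} and is $O(k^{-1/2})$. Adding an anchor term improves the rate to $O(1/k)$ \cite{COZ2,YR}. The fast optimistic methods of Bo\c t et al.\ \cite{BCN} and Sedlmayer et al.\ \cite{SNB} achieve $o(1/k)$ together with convergence of the iterates. These accelerated rates are proved under monotonicity or a comonotonicity inequality.

Less is known when $\sA$ is only pseudomonotone or quasimonotone. If the Minty problem \eqref{minty} is solvable, extragradient methods find a point with residual $\varepsilon$ in $O(\varepsilon^{-2})$ iterations \cite{DL,HZ}. We know of no better dimension-free bound for these classes in the literature (see \cite{AFSZ} for bounds that depend on the dimension). Convergence of the iterates was studied by Ye and He \cite{YH}, Liu and Yang \cite{LY}, and Izuchukwu et al.\ \cite{ISY}. Kumar et al.\ \cite{KSV} added two momentum terms to the method of \cite{ISY}. With $\beta\in[0,1)$ standing for their $\theta/(1+\theta)$, their iteration is
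\begin{equation}\label{ksv}
\left\{\begin{aligned}
&w_k=(1-\beta)v_k+\beta u_k,\\
&v_{k+1}=\PC\big(w_k-\lambda_k\sA v_k-\lambda_{k-1}(\sA v_k-\sA v_{k-1})\big),\\
&u_{k+1}=(1-\beta)v_{k+1}+\beta u_k,\quad k\ge1,
\end{aligned}\right.
\end{equation}
with a bounded adaptive step size sequence. Their weak convergence result \cite[Theorem 3.7]{KSV} assumes
\begin{equation}\label{nonzero}
\sA x\ne0\quad\forall x\in\sC .
\end{equation}
The only role of \eqref{nonzero} there is to exclude cluster points that are not Minty solutions.

We ask whether \eqref{nonzero} also makes the problem faster to solve, and whether momentum can exploit this. Both answers are affirmative. We show that, where $\sA$ stays away from zero, the failure of monotonicity is at most proportional to the residual. An accelerated method can tolerate a failure of order $1/k$, which is also the size of the residual that it aims for. Our algorithm keeps these two quantities in balance. It interchanges the weights in the second momentum step of \eqref{ksv}, uses the step \eqref{eg}, and ties the momentum weight to the ratio between the residual and $\nm{\sA v_k}$. We obtain weak convergence with $r(v_k)=o(1/k)$ (Theorem \ref{thm:rate}) and an explicit complexity bound (Theorem \ref{thm:complexity}). In contrast, \eqref{ksv} needs a number of iterations of order $\varepsilon^{-2}$ on some problems satisfying \eqref{nonzero}, whatever the value of $\beta$.

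Section \ref{sec:2} fixes the notation and recalls some standard facts. Section \ref{sec:3} contains the algorithm and its analysis. Examples and lower bounds follow in Section \ref{sec:4}, and Section \ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}
\begin{definition}
Let $\Omega\subset\sH$. The operator $\sA$ is called
\begin{enumerate}[(i)]
\item $L$-Lipschitz on $\Omega$, where $L>0$, if $\nm{\sA x-\sA y}\le L\nm{x-y}$ for all $x,y\in\Omega$;
\item monotone on $\Omega$ if $\ip{\sA y}{y-x}\ge\ip{\sA x}{y-x}$ for all $x,y\in\Omega$;
\item quasimonotone on $\Omega$ if $\ip{\sA x}{y-x}>0$ implies $\ip{\sA y}{y-x}\ge0$ for all $x,y\in\Omega$.
\end{enumerate}
\end{definition}
\noindent
We write $\SM$ for the set of Minty solutions, that is, of points $p^*\in\sC$ with
\begin{equation}\label{minty}
\ip{\sA p}{p-p^*}\ge0\quad\forall p\in\sC .
\end{equation}
Since $\sA$ is continuous, every Minty solution solves \eqref{vip}. For $x\in\sC$, the normal cone is $\NC(x)=\{n\in\sH:\ip{n}{y-x}\le0\ \forall y\in\sC\}$. The metric projection $\PC$ is nonexpansive, and
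\begin{equation}\label{proj}
x=\PC y\iff x\in\sC\ \text{and}\ y-x\in\NC(x).
\end{equation}

\begin{lemma}[{cf.\ \cite[Proposition 2.1]{YH}}]\label{lem:exist}
Let $\sC\subset\RR^n$ be compact and convex with nonempty interior. If $\sA$ is continuous and quasimonotone on $\sC$ and satisfies \eqref{nonzero}, then $\SM\neq\emptyset$.
\end{lemma}
\begin{proof}
By Brouwer's theorem, \eqref{vip} has a solution $p^*$. Since $\sA p^*\ne0$, every interior point $p$ satisfies $\ip{\sA p^*}{p-p^*}>0$, and hence $\ip{\sA p}{p-p^*}\ge0$. Continuity gives \eqref{minty}.
\end{proof}

\begin{lemma}\label{lem:ball}
If $a,b,x\in\sH$ and $\ip{x-a}{x-b}\le0$, then $\nm{x}^2\le\nm a^2+\nm b^2$.
\end{lemma}
\begin{proof}
The hypothesis says that $\nm{2x-a-b}\le\nm{a-b}$. Thus $2\nm x\le\nm{a+b}+\nm{a-b}$, and the parallelogram law gives the claim.
\end{proof}

\begin{lemma}[{\cite[Lemma 2.39]{BC}}]\label{lem:opial}
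Let $\emptyset\ne M\subset\sH$. If $(\nm{x_k-p})$ converges for each $p\in M$, and all weak sequential cluster points of $(x_k)$ lie in $M$, then $(x_k)$ converges weakly to a point of $M$.
\end{lemma}

\section{Main results}\label{sec:3}
We work with the following assumptions. The third is needed only for Theorem \ref{thm:rate}.
\begin{enumerate}[(a)]
\item\label{a} $\SM\ne\emptyset$.
\item\label{b} $\sA$ is $L$-Lipschitz and quasimonotone on a convex set $\Omega\supset\sC$ that lies in no closed hyperplane.
\item\label{c} $\nm{\sA x}$ is bounded away from zero on each bounded subset of $\sC$.
\end{enumerate}

\begin{remark}
\begin{enumerate}[(i)]
\item In \ref{b}, one may take $\Omega=\sH$. One may also take $\Omega=\sC$ if, for instance, $\sC$ has an interior point or is the positive cone of $L^2$. If $\sC$ lies in a closed hyperplane and the hypotheses are known only on $\sC$, one passes to the closed affine hull of $\sC$ and to the component of $\sA$ parallel to it. Assumption \ref{c} then refers to this component, since the orthogonal component has no effect on \eqref{vip}.
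\item In finite dimensions, \ref{c} is equivalent to \eqref{nonzero}. In general, by weak compactness, \ref{c} follows from \eqref{nonzero} and the weak sequential lower semicontinuity of $x\mapsto\nm{\sA x}$ on $\sC$. The latter is the property used in the proof of \cite[Lemma 3.6]{KSV}.
\end{enumerate}
\end{remark}

\begin{algorithm}[H]
\caption{Accelerated Projection Algorithm with Momentum}\label{alg}
\begin{algorithmic}
\Statex \textbf{Initialization}: Choose $v_0\in\sC$. Put $\bar\lambda=\frac1{8L}$, $\Lambda_1=\frac1{128L}$, and
\[
v_1=u_1=\PC(v_0-\bar\lambda\sA v_0),\qquad g_1=\frac{v_0-v_1}{\bar\lambda}+\sA v_1-\sA v_0 .
\]
If $\sA v_1=0$, stop. Otherwise set $k=1$.
\Statex \textbf{Step 1}: With $\lambda_k=\min\{\bar\lambda,\Lambda_k/4\}$ and $\beta_k=\lambda_k/\Lambda_k$, compute
\begin{align*}
w_k&=(1-\beta_k)v_k+\beta_ku_k, & u_{k+1}&=\beta_kv_k+(1-\beta_k)u_k,\\
z_k&=\PC(w_k-\lambda_k\sA v_k), & v_{k+1}&=\PC(w_k-\lambda_k\sA z_k),
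\end{align*}
\[
g_{k+1}=\frac{w_k-v_{k+1}}{\lambda_k}+\sA v_{k+1}-\sA z_k .
\]
\Statex \textbf{Step 2}: If $\big(\Lambda_k+\frac{\lambda_k}2\big)\nm{g_{k+1}}>\frac1{64L}\nm{\sA v_{k+1}}$, put
\begin{equation}\label{reset}
\Lambda_{k+1}=\frac{\nm{\sA v_{k+1}}}{64L\nm{g_{k+1}}}.
\end{equation}
Otherwise put $\Lambda_{k+1}=\Lambda_k+\frac{\lambda_k}2$. Increase $k$ by one and go to \textbf{Step 1}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Each iteration uses two projections and two evaluations of $\sA$, as in \eqref{eg}, whereas \eqref{ksv} uses one of each. All iterates lie in $\sC$, and no lower bound for $\nm{\sA x}$ is required as input. The point $u_k$ acts as a slowly moving anchor. For earlier uses of moving anchors under (co)monotonicity, see \cite{ACS,YZ}.
\end{remark}

The analysis rests on the next lemma. It is classical that the Jacobian of a differentiable quasimonotone map at $x$ is positive semidefinite on the orthogonal complement of $\sA x$, and that such a map is pseudomonotone on an open convex set where it has no zero \cite{CF,KSC}. The lemma is a quantitative form of these facts.

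\begin{lemma}[Harnack-type inequality]\label{lem:harnack}
Assume \ref{b}. Let $x,y\in\Omega$, suppose that $\nm{\sA z}\ge\mu>0$ for all $z$ in the segment $[x,y]$, and put $\delta=2L\nm{y-x}/\mu$. Then, for every real $\xi\le\ip{\sA x}{y-x}$,
\begin{equation}\label{harnack}
\ip{\sA y}{y-x}\ge\min\{e^{\delta}\xi,\,e^{-\delta}\xi\}\ge\xi-(e^\delta-1)|\xi| .
\end{equation}
\end{lemma}
\begin{proof}
The second inequality follows from $1-e^{-\delta}\le e^\delta-1$. The minimum is increasing in $\xi$, so for the first inequality we may take $\xi=\ip{\sA x}{y-x}$.

\emph{Case 1: $x$ and $y$ are interior points of $\Omega$.} Put $h=y-x$, $x_t=x+th$ and $\varphi(t)=\ip{\sA x_t}{h}$. Fix $t\in[0,1)$ and write $h=h_0+h_1$, where $h_1=\varphi(t)\sA x_t/\nm{\sA x_t}^2$. Then
\[
\ip{\sA x_t}{h_0}=0,\qquad\nm{h_0}\le\nm h,\qquad\nm{h_1}\le|\varphi(t)|/\mu .
\]
For small $\tau,\alpha>0$, the point $y'=x_t+\tau h_0+\alpha\sA x_t$ lies in $\Omega$ and satisfies $\ip{\sA x_t}{y'-x_t}>0$. Hence $\ip{\sA y'}{y'-x_t}\ge0$. Letting $\alpha\downarrow0$, we get $\ip{\sA(x_t+\tau h_0)}{h_0}\ge0$. Therefore
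\begin{align*}
\varphi(t+\tau)-\varphi(t)
&=\ip{\sA x_{t+\tau}-\sA x_t}{h_1}+\ip{\sA x_{t+\tau}-\sA(x_t+\tau h_0)}{h_0}+\ip{\sA(x_t+\tau h_0)}{h_0}\\
&\ge-L\tau\nm h\,\nm{h_1}-L\tau\nm{h_1}\,\nm{h_0}\ \ge\ -\tau\delta|\varphi(t)| .
\end{align*}
Thus the Lipschitz function $\varphi$ satisfies $\varphi'\ge-\delta|\varphi|$ almost everywhere. The function $\chi(t)=\min\{e^{\delta t}\xi,e^{-\delta t}\xi\}$ satisfies $\chi'=-\delta|\chi|$ and $\chi(0)=\varphi(0)$. So $(\chi-\varphi)'\le\delta|\chi-\varphi|$, and Gronwall's inequality for the positive part of $\chi-\varphi$ gives $\varphi(1)\ge\chi(1)$.

\emph{Case 2: general $x,y$.} Fix $\mu'\in(0,\mu)$. The span of $\Omega-x$ is dense in $\sH$, and $\sA([x,y])$ is compact. Hence there is a subspace $F$, spanned by $y-x$ and finitely many other elements of $\Omega-x$, such that $\nm{\mathscr P_F\sA z}>\mu'$ on $[x,y]$. The convex set $\Omega\cap(x+F)$ has an interior point $c$ relative to $x+F$, and $\mathscr P_F\sA$ is $L$-Lipschitz and quasimonotone on this set. For small $\alpha>0$, Case 1 applies in $x+F$ to this operator, the constant $\mu'$, and the points $(1-\alpha)x+\alpha c$ and $(1-\alpha)y+\alpha c$. Let $\alpha\downarrow0$ and then $\mu'\uparrow\mu$. Since $y-x\in F$, we obtain \eqref{harnack}.
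\end{proof}

From now on we assume \ref{b} and $\sA v_1\neq0$, and we put
\[
\rho_k=\frac{\nm{\sA v_k}}{64L},\quad q_k=v_k-u_k,\quad s_k=\Lambda_kg_k+q_k,\quad d_k=v_{k+1}-v_k,\quad\eta_k=\lambda_k(\sA v_{k+1}-\sA z_k).
\]
Within one iteration we omit the index $k$ and mark the index $k+1$ by a superscript $+$. Note that $\lambda L\le\frac18$ and $\beta\le\frac14$. Step 1 gives $w=v-\beta q$, $u^+=u+\beta q$, and
\begin{equation}\label{ids}
\lambda g^+=w-v^++\eta=\eta-d-\beta q,\qquad q^+=(1-\beta)q+d=(1-2\beta)q-(w-v^+).
\end{equation}
By \eqref{proj},
\begin{equation}\label{normal}
g_k-\sA v_k\in\NC(v_k),\qquad\text{so that}\qquad r(v_k)\le\min\{\nm{g_k},\nm{\sA v_k}\}.
\end{equation}
In particular, $v=\PC(v+\lambda g-\lambda\sA v)$. Since $\PC$ is nonexpansive and $\lambda g+\beta q=\beta s$, we obtain in turn
\begin{equation}\label{basic}
\nm{z-v}\le\beta\nm s,\qquad\nm{v^+-z}\le\tfrac18\beta\nm s,\qquad\nm d\le\tfrac98\beta\nm s,\qquad\nm\eta\le\tfrac18\nm{v^+-z}\le\tfrac1{64}\beta\nm s .
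\end{equation}
We shall also use \eqref{proj} for $z$, tested at $v^+$, and an elementary identity:
\begin{align}
\ip{\lambda\sA v+\beta q}{v^+-z}&\ge\ip{v-z}{v^+-z},\label{projz}\\
\nm d^2+2\ip{v-z}{v^+-z}&=\nm{z-v}^2+\nm{v^+-z}^2.\label{cosine}
\end{align}

\begin{lemma}\label{lem:inv}
For every $k\ge1$,
\begin{equation}\label{inv}
\rho_k>0,\qquad\Lambda_k\ge\frac1{128L},\qquad\Lambda_k\nm{g_k}\le\rho_k,\qquad\nm{q_k}\le\tfrac34\rho_k,
\end{equation}
and
\begin{equation}\label{inv2}
\nm{d_k}\le2\beta_k\rho_k,\qquad\lambda_k\nm{g_{k+1}}\le\tfrac32\beta_k\rho_k .
\end{equation}
\end{lemma}
\begin{proof}
Since $v_0\in\sC$, we have $\nm{v_0-v_1}\le\bar\lambda\nm{\sA v_0}$ and $\nm{\sA v_1-\sA v_0}\le\frac18\nm{\sA v_0}$. Hence $\nm{g_1}\le\frac98\nm{\sA v_0}\le\frac97\nm{\sA v_1}$. As $q_1=0$, \eqref{inv} holds for $k=1$.

Suppose that \eqref{inv} holds for some $k$. Then $\nm s\le\frac74\rho$, and \eqref{basic} gives $\nm d\le\nm{z-v}+\nm{v^+-z}\le2\beta\rho$. Consequently,
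\[
\rho^+\ge\rho-\tfrac1{64}\big(\nm{z-v}+\nm{v^+-z}\big)\ge\big(1-\tfrac\beta{32}\big)\rho>0 .
\]
Put $x=w-z$. Then $x-\lambda\sA v\in\NC(z)$, $\lambda g-\lambda\sA v\in\NC(v)$ and $z-v=-(x+\beta q)$. The monotonicity of $\NC$ yields $\ip{x-\lambda g}{x+\beta q}\le0$. Since $\lambda\nm g\le\beta\rho$ and $\nm q\le\frac34\rho$, Lemma \ref{lem:ball} gives $\nm x\le\frac54\beta\rho$. Hence
\[
\nm{w-v^+}\le\big(\tfrac54+\tfrac7{32}\big)\beta\rho=\tfrac{47}{32}\beta\rho .
\]
Using this in \eqref{ids}, we get $\lambda\nm{g^+}\le(\frac{47}{32}+\frac7{256})\beta\rho\le\frac32\beta\rho$, which completes \eqref{inv2}, and
\[
\nm{q^+}\le\tfrac34(1-2\beta)\rho+\tfrac{47}{32}\beta\rho=\big(\tfrac34-\tfrac\beta{32}\big)\rho\le\tfrac34\rho^+ .
\]
Step 2 ensures that $\Lambda^+\nm{g^+}\le\rho^+$. Finally, $w\in\sC$ gives $\nm{w-v^+}\le\lambda\nm{\sA z}$. Since $\nm{v^+-z}\le\frac7{32}\beta\rho\le\rho^+$, we have
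\[
\nm{g^+}\le\nm{\sA v^+}+2L\nm{v^+-z}\le2\nm{\sA v^+}.
\]
The value \eqref{reset} is therefore at least $\frac1{128L}$, and \eqref{inv} holds for $k+1$.
\end{proof}

\begin{lemma}\label{lem:fejer}
Let $p^*\in\SM$ and $E_k=\nm{v_k-p^*}^2+\nm{u_k-p^*}^2$. Then $E_{k+1}\le E_k-\beta_k\nm{q_k}^2$ for all $k\ge1$.
\end{lemma}
\begin{proof}
By \eqref{proj} for $v^+$, tested at $p^*$,
\[
\nm{v^+-p^*}^2\le\nm{v-p^*}^2-\nm d^2-2\ip{\lambda\sA z+\beta q}{v^+-p^*}.
\]
From $\ip{\sA z}{z-p^*}\ge0$ and \eqref{projz}, we have
\[
\ip{\lambda\sA z+\beta q}{v^+-p^*}\ge\beta\ip q{z-p^*}+\ip{v-z}{v^+-z}-\tfrac18\nm{z-v}\,\nm{v^+-z}.
\]
Together with \eqref{cosine}, these inequalities give
\[
\nm{v^+-p^*}^2\le\nm{v-p^*}^2-\tfrac12\nm{z-v}^2-2\beta\ip q{z-p^*}.
\]
Add $\nm{u^+-p^*}^2=\nm{u-p^*}^2+2\beta\ip q{u-p^*}+\beta^2\nm q^2$ and use $z-u=(z-v)+q$. This yields
\[
E^+\le E-\tfrac12\nm{z-v}^2-2\beta\ip q{z-v}-(2\beta-\beta^2)\nm q^2\le E-(2\beta-3\beta^2)\nm q^2 .
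\]
The claim follows since $\beta\le\frac14$.
\end{proof}

Define $\kappa_k\ge0$ by
\begin{equation}\label{kappa}
\Lambda_k+\tfrac12\lambda_k=(1+\kappa_k)\Lambda_{k+1}.
\end{equation}
Thus $\kappa_k>0$ exactly when \eqref{reset} is used. The next proof adapts the residual estimate for \eqref{eg} from \cite{COZ1}, with Lemma \ref{lem:harnack} in place of monotonicity. It also shows that each use of \eqref{reset} produces an additional decrease.

\begin{lemma}\label{lem:res}
For every $k\ge1$,
\[
\nm{s_{k+1}}^2+\tfrac12\kappa_k\rho_{k+1}^2\le\big(1-\tfrac38\beta_k\big)\nm{s_k}^2+6\beta_k\nm{q_k}^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{inv2}, $\nm d\le\rho/2$, so the norm of $\sA$ is at least $\mu=63L\rho$ on $[v^+,v]$. Apply Lemma \ref{lem:harnack} with $x=v^+$, $y=v$ and $\xi=-\ip{g^+}d$, which is admissible by \eqref{normal}. Here
\[
\delta=\frac{2\nm d}{63\rho}\le\frac1{63},\qquad e^\delta-1\le\frac\delta{1-\delta}\le\frac{\nm d}{31\rho},\qquad\lambda|\xi|\le\tfrac32\beta\rho\nm d .
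\]
We obtain
\begin{equation}\label{almost}
\lambda\ip{g^+}d\ge\lambda\ip{\sA v}d-\tfrac\beta{20}\nm d^2 .
\end{equation}
Put $\hat s=\Lambda g^++q$, so that $\beta\hat s=\lambda g^++\beta q=\eta-d$. By \eqref{normal}, $\ip{\lambda\sA v+\beta q}{z-v}\ge\beta\ip s{z-v}$. Adding \eqref{projz} and using \eqref{almost}, we get
\[
\beta\ip{\hat s}d\ge\beta\ip s{z-v}+\ip{v-z}{v^+-z}-\tfrac\beta{20}\nm d^2 .
\]
Hence, by \eqref{cosine} and \eqref{basic},
\begin{align*}
\beta^2\nm{\hat s}^2&=\nm\eta^2-\nm d^2-2\beta\ip{\hat s}d\\
&\le\nm\eta^2-\nm{v^+-z}^2-\nm{z-v}^2-2\beta\ip s{z-v}+\tfrac\beta{10}\nm d^2\\
&\le\beta^2\nm s^2+\tfrac\beta{10}\nm d^2\le\beta^2\big(1+\tfrac\beta5\big)\nm s^2 .
\end{align*}
Thus $\nm{\hat s}\le(1+\frac\beta{10})\nm s$. Next, put $\tilde s=(\Lambda+\frac\lambda2)g^++q^+$. By \eqref{ids},
\[
\tilde s=\big(1+\tfrac\beta2\big)(\hat s-q)+(1-\beta)q+\eta-\beta\hat s=\big(1-\tfrac\beta2\big)\hat s-\tfrac32\beta q+\eta .
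\]
Since $\frac12-\frac1{10}-\frac1{64}\ge\frac38$, we have $\nm{\tilde s}\le(1-\frac38\beta)\nm s+\frac38\beta\cdot4\nm q$. By convexity of the square,
\[
\nm{\tilde s}^2\le\big(1-\tfrac38\beta\big)\nm s^2+6\beta\nm q^2 .
\]
If $\kappa=0$, then $\tilde s=s^+$ and we are done. If $\kappa>0$, the vector $b=\Lambda^+g^+$ has norm $\rho^+$, and $\tilde s=s^++\kappa b$ with $s^+=b+q^+$. As $\nm{q^+}\le\frac34\rho^+$, we conclude that
\[
\nm{\tilde s}^2\ge\nm{s^+}^2+2\kappa\ip{b+q^+}b\ge\nm{s^+}^2+\tfrac12\kappa(\rho^+)^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
Let $p^*\in\SM$ and $D=\nm{v_0-p^*}$. Then $\nm{v_k-p^*}\le2D$ and $\Lambda_k\nm{g_k}\le6D$ for all $k\ge1$, and
\begin{equation}\label{sum}
\sum_{k=1}^\infty\Big(\tfrac38\beta_k\nm{s_k}^2+\beta_k\nm{q_k}^2+\tfrac12\kappa_k\rho_{k+1}^2\Big)\le20D^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $a_k=7E_k+\nm{s_k}^2$. By Lemmas \ref{lem:fejer} and \ref{lem:res}, the $k$th term of \eqref{sum} is at most $a_k-a_{k+1}$.

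To estimate $a_1$, let $\eta_0=\bar\lambda(\sA v_1-\sA v_0)$. We have $\bar\lambda g_1+(v_1-p^*)=v_0-p^*+\eta_0$, and $\ip{g_1}{v_1-p^*}\ge0$ by \eqref{normal} and \eqref{minty}. Therefore
\[
\nm{\bar\lambda g_1}^2+\nm{v_1-p^*}^2\le(D+\nm{\eta_0})^2 .
\]
It follows that $8\nm{\eta_0}\le\nm{v_0-v_1}\le\nm{\bar\lambda g_1}+\nm{\eta_0}\le D+2\nm{\eta_0}$, so $\nm{\eta_0}\le D/6$. Since $\Lambda_1\le\bar\lambda$, we get $a_1\le14\cdot\frac{49}{36}D^2\le20D^2$ and $E_k\le E_1\le4D^2$. This proves \eqref{sum} and the first bound. Finally,
\[
\Lambda_k\nm{g_k}\le\nm{s_k}+\nm{q_k}\le\nm{s_k}+\sqrt{2E_k}\le\sqrt{\tfrac97a_k}\le6D .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rate}
Under assumptions \ref{a}--\ref{c}, Algorithm \ref{alg} has the following properties.
\begin{enumerate}[(i)]
\item The rule \eqref{reset} is used only finitely often, $\lambda_k=\bar\lambda$ for all large $k$, and $k\beta_k\to2$.
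\item $r(v_k)=o(1/k)$ and $\nm{v_{k+1}-v_k}=o(1/k)$.
\item The sequences $(v_k)$, $(w_k)$, $(u_k)$ and $(z_k)$ converge weakly to the same point of $\SM$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $c_k=\nm{s_k}^2+\nm{q_k}^2$. By \eqref{sum}, $\sum\beta_kc_k<\infty$. From \eqref{ids} and \eqref{basic}, we have $\nm{q^+}\le(1-\beta)\nm q+\frac98\beta\nm s$, and so $\nm{q^+}^2\le\nm q^2+2\beta\nm s^2$. With Lemma \ref{lem:res}, this gives $c_{k+1}\le c_k+6\beta_kc_k$. Hence $(c_k)$ converges. Moreover, $\Lambda_k\le k/(16L)$, so $\beta_k\ge\min\{2/k,1/4\}$ and $\sum\beta_k=\infty$. Therefore $c_k\to0$, and in particular
\begin{equation}\label{limits}
s_k\to0,\qquad q_k\to0,\qquad\Lambda_kg_k\to0 .
\end{equation}

The sequence $(v_k)$ is bounded, so $\inf_k\rho_k>0$ by \ref{c}. Whenever \eqref{reset} is used, $\Lambda_{k+1}\nm{g_{k+1}}=\rho_{k+1}$. By \eqref{limits}, this happens only finitely often. Since $\lambda_k\ge\frac1{512L}$ by \eqref{inv}, it follows that $\Lambda_k\to\infty$. Thus $\lambda_k=\bar\lambda$ for large $k$, and $\Lambda_k/k\to\bar\lambda/2$. This proves (i). Statement (ii) now follows from \eqref{limits}, \eqref{normal} and \eqref{basic}.

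For (iii), let $p^*\in\SM$. The sequence $(E_k)$ converges and $q_k\to0$, so $(\nm{v_k-p^*})$ converges. Now fix $y\in\sC$. The segments $[v_k,y]$ lie in a bounded subset of $\sC$. By \ref{c}, Lemma \ref{lem:harnack} applies to all of them with $\delta\le\bar\delta$ for some finite $\bar\delta$. By \eqref{normal}, we may take $\xi=-\nm{g_k}\,\nm{y-v_k}$, and we obtain
\[
\ip{\sA y}{y-v_k}\ge-e^{\bar\delta}\nm{g_k}\,\nm{y-v_k}\to0 .
\]
Since $\sC$ is weakly closed, every weak sequential cluster point of $(v_k)$ lies in $\SM$. By Lemma \ref{lem:opial}, $(v_k)$ converges weakly to a point of $\SM$. The other three sequences have the same weak limit by \eqref{limits} and \eqref{basic}.
\end{proof}

\begin{theorem}\label{thm:complexity}
Assume \ref{a} and \ref{b}. Let $p^*\in\SM$, $D=\nm{v_0-p^*}$, and
\[
m=\inf\{\nm{\sA x}:x\in\sC,\ \nm{x-p^*}\le2D\}\ge0 .
\]
For every $\varepsilon>0$, Algorithm \ref{alg} satisfies $r(v_k)\le\min\{\nm{g_k},\nm{\sA v_k}\}\le\varepsilon$ for some
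\begin{equation}\label{bound}
k\le2+c_0\,\frac{LD}\varepsilon\Big(1+\frac{LD}{\max\{m,\varepsilon\}}\Big),
\end{equation}
where $c_0$ is an absolute constant.
\end{theorem}
\begin{proof}
If $\sA v_1=0$, take $k=1$. Otherwise, put $\mu=\max\{m,\varepsilon\}$ and suppose that $\min\{\nm{g_k},\nm{\sA v_k}\}>\varepsilon$ for $1\le k\le N+1$. For these $k$, Lemma \ref{lem:sum} gives $\rho_k\ge\mu/(64L)$ and $\Lambda_k\le6D/\varepsilon$. By \eqref{inv}, we also have
\[
\Lambda_k\le\frac{\rho_k}\varepsilon\le\frac{64L}{\mu\varepsilon}\rho_k^2 .
\]
Summing \eqref{kappa}, and using $\lambda_k\ge\frac1{512L}$ and \eqref{sum}, we obtain
\[
\frac N{1024L}\le\frac12\sum_{k=1}^N\lambda_k=\Lambda_{N+1}-\Lambda_1+\sum_{k=1}^N\kappa_k\Lambda_{k+1}\le\frac{6D}\varepsilon+\frac{64L}{\mu\varepsilon}\cdot40D^2 .
\]
This gives \eqref{bound} with $c_0=2^{22}$, a value that we have not tried to optimize.
\end{proof}

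\begin{remark}
The constant $L$ need not be known. Lemmas \ref{lem:inv}--\ref{lem:sum} use assumption \ref{b} only through \eqref{almost} and the Lipschitz inequality for the pairs $(v_0,v_1)$, $(v_k,z_k)$ and $(z_k,v_{k+1})$. All of these can be tested during the run. One may start from a guess $L_0>0$ and, whenever a test fails, double the guess and restart from $v_0$. No test fails once the guess is at least $L$. Theorems \ref{thm:rate} and \ref{thm:complexity} then hold for the final run, with $\max\{L_0,2L\}$ in place of $L$ in \eqref{bound}.
\end{remark}

\section{Examples and lower bounds}\label{sec:4}
Many test problems for generalized monotonicity are obtained by multiplying a monotone operator by a positive function. The first example shows that our assumptions do not reduce to this case. It is in the spirit of de Finetti's quasiconvex functions that cannot be made convex by a change of scale \cite{dF}.

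\begin{example}
Let $\sigma_i=-1/i$ for $i\ge1$. Let $a:\RR\to\RR$ be the continuous function that vanishes on $[0,\infty)$, is constant on $(-\infty,-1]$, and has slope $(-1)^i/2$ on $[\sigma_i,\sigma_{i+1}]$. For $P=(x,t)\in\sC=[0,1]\times[-2,2]$, the equation $\sigma=t+xa(\sigma)$ has a unique solution, which we call the level of $P$. By the contraction principle, the level is a Lipschitz function of $P$. Put $\sA P=(a(\sigma),1)$. If $P$ and $P'=(x',t')$ have levels $\sigma$ and $\sigma'$, write $a(\sigma')-a(\sigma)=\alpha(\sigma'-\sigma)$ with $|\alpha|\le\frac12$. Then
\[
\ip{\sA P}{P'-P}=(\sigma'-\sigma)(1-\alpha x'),\qquad\ip{\sA P'}{P'-P}=(\sigma'-\sigma)(1-\alpha x).
\]
These numbers have the same sign, so $\sA$ is quasimonotone on $\sC$. In view of Lemma \ref{lem:exist}, assumptions \ref{a}--\ref{c} hold.

Suppose that $\phi\sA$ is monotone for some function $\phi:\sC\to(0,\infty)$. Then $\phi(P')(1-\alpha x)\ge\phi(P)(1-\alpha x')$ whenever $\sigma<\sigma'$. Let $P_i\in\sC$ be the point of level $\sigma_i$ whose first coordinate is $0$ for odd $i$ and $1$ for even $i$. We get $\phi(P_{i+1})\ge\frac32\phi(P_i)$ for all $i$, while $\phi(P_i)\le\phi(0,0)$ for odd $i$. This is impossible.
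\end{example}

The second example shows that the momentum in \eqref{ksv} does not give the improved order. It uses a slow rotation, the usual hard instance for methods without acceleration \cite{GPDO}.

\begin{example}
Identify $\RR^3$ with $\mathbb C\times\RR$. Let $\sC=\mathbb C\times[0,\infty)$ and $\sA(\zeta,t)=(\mathrm i\omega\zeta,1)$, where $0<\omega\le1$. This operator is monotone and $1$-Lipschitz, its norm is at least $1$, and $0\in\SM$. Run \eqref{ksv} from $v_0=v_1=u_1=(1,0)$, with any $\beta\in[0,1)$ and any step sizes $0<\lambda_k\le M$. The rule of \cite{KSV} satisfies such a bound with $M$ independent of $\omega$.

The last coordinate remains zero, so we regard the iterates as complex numbers. With $q_k=v_k-u_k$ and $f_k=\mathrm i\omega(\lambda_kv_k+\lambda_{k-1}(v_k-v_{k-1}))$, we have
\[
v_{k+1}-v_k=-\beta q_k-f_k,\qquad q_{k+1}=\beta(1-\beta)q_k-\beta f_k .
\]
As long as the iterates have modulus at most $2$, it follows that $f_k$, $q_{k+1}$ and $v_{k+1}-v_k$ are $O(\omega)$, with constants depending only on $M$. Put $c=\beta/(1-\beta+\beta^2)$ and $y_k=v_k-cq_k$. Then
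\[
y_{k+1}=y_k-(1-c\beta)f_k=\big(1-\mathrm i\omega(1-c\beta)\lambda_k\big)y_k+O(\omega^2).
\]
Thus $|y_{k+1}|=|y_k|+O(\omega^2)$ and $|v_{k+1}|=1+O(\omega+k\omega^2)$. By induction, there is $c_1=c_1(M)>0$ such that, for small $\omega$, we have $\frac12\le|v_k|\le2$ for all $k\le c_1\omega^{-2}$. For these $k$, $r(v_k)=\omega|v_k|\ge\omega/2$. With $\omega=3\varepsilon$, the method \eqref{ksv} therefore needs at least $c_1/(9\varepsilon^2)$ iterations, whereas \eqref{bound} is $O(1/\varepsilon)$.
\end{example}

\subsection{Lower bounds for deterministic methods}
We now consider an arbitrary deterministic method that knows $\sC$, evaluates $\sA$ at adaptively chosen points of the whole space, and returns a point of $\sC$. Call $B:\RR^N\to\RR^N$ a \emph{chain} if, for each $i$, the condition $y_i=\dots=y_N=0$ implies $B_j(y)=0$ for all $j>i$. The following resisting oracle argument is standard \cite{CDHS,NY}.

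\begin{lemma}\label{lem:chain}
Let $B$ be a chain. For every deterministic method on $\RR^{2N}$ that makes fewer than $N$ evaluations, there is a linear isometry $U:\RR^N\to\RR^{2N}$ such that the output $x$ for the operator $UB(U^\top\cdot)$ satisfies $(U^\top x)_N=0$.
\end{lemma}
\begin{proof}
We may assume that the queries are $x^1,\dots,x^{N-1}$ and the output is $x^N$. When $x^i$ is produced, choose a unit vector $b_i$ orthogonal to $x^1,\dots,x^i$ and $b_1,\dots,b_{i-1}$. Put $y^i=(\ip{b_1}{x^i},\dots,\ip{b_{i-1}}{x^i},0,\dots,0)$ and answer $\sum_{j\le i}B_j(y^i)b_j$. If $U$ has columns $b_1,\dots,b_N$, then $U^\top x^i=y^i$ for every $i$. Since $B$ is a chain, all answers agree with $UB(U^\top\cdot)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $L,D,m,\varepsilon>0$ and $\mu=\max\{m,\varepsilon\}$. Let $N\ge2$ be an integer such that
\[
\text{\rm(i)}\ \ N<\frac{LD}\varepsilon\qquad\text{or}\qquad\text{\rm(ii)}\ \ \sqrt N\log N\le\frac{LD}{6\mu}.
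\]
Then there is a closed convex set $\sC\ni0$ in a Euclidean space with the following property. For every deterministic method that makes fewer than $N$ evaluations, there is an operator $\sA$ such that
\begin{itemize}
\item $\sA$ is $L$-Lipschitz and quasimonotone, with norm at least $m$, on the whole space;
\item $\SM$ contains a point of norm at most $D$;
\item the output of the method has residual greater than $\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We append a constant coordinate to the monotone instance of Park and Ryu \cite{PR}. Let $Qy=(-y_N,y_1,\dots,y_{N-1})$ and
\[
B(y)=\frac L2(y-Qy)-\frac{LD}{\sqrt N}(1,0,\dots,0).
\]
Since $Q$ is orthogonal, $B$ is monotone and $L$-Lipschitz. It is a chain, and it vanishes at $y^*=\frac D{\sqrt N}(1,\dots,1)$. Take $\sC=\RR^{2N}\times[0,\infty)$ and $\sA(x,t)=(UB(U^\top x),m)$, with $U$ from Lemma \ref{lem:chain}. Then $(Uy^*,0)\in\SM$. If $y_N=0$, the coordinates of $B(y)$ sum to $-LD/\sqrt N$, so $\nm{B(y)}\ge LD/N$. The residual of the output is therefore at least $LD/N>\varepsilon$.

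(ii) For $y\in\RR^N$, let $j=j(y)$ be the least index $j<N$ with $\sum_{i\le j}e^{-y_i}\ge1$, and let $j=N$ if there is none. Define the probability vector
\[
\pi(y)=\Big(e^{-y_1},\dots,e^{-y_{j-1}},\,1-\sum_{i<j}e^{-y_i},\,0,\dots,0\Big).
\]
If $y_i=0$, then $j\le i$, so $\pi$ is a chain.

For $i<N$, we have $\pi_1+\dots+\pi_i=\min\{1,\sum_{l\le i}e^{-y_l}\}$. Hence $\pi$ is locally Lipschitz. Outside finitely many hypersurfaces, $j$ is locally constant and
\[
\nm{\pi'(y)h}^2=\sum_{i<j}\pi_i^2h_i^2+\Big(\sum_{i<j}\pi_ih_i\Big)^2\le2\nm{\pi(y)}^2\nm h^2 .
\]
Thus $\pi/\nm\pi$ is $\sqrt2$-Lipschitz.

Next, let $\alpha_i(y)=\pi_i(y)e^{y_i}$. The vector $\alpha(y)$ has the form $(1,\dots,1,\vartheta,0,\dots,0)$, with $\vartheta>0$ in position $j$ and $\vartheta\le1$ unless $j=N$. Any two such vectors are comparable coordinatewise. If $\alpha(y)\le\alpha(y')$, then
\[
1=\sum_i\alpha_i(y')e^{-y_i'}\ge\sum_i\pi_i(y)e^{y_i-y_i'}\ge1+\ip{\pi(y)}{y-y'} .
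\]
So the numbers $\ip{-\pi(y)}{y'-y}$ and $\ip{-\pi(y')}{y-y'}$ are never both positive. This means that $-\pi$ is quasimonotone.

Put $\ell=3\mu/L$ and $B(y)=-2\mu\,\pi(y/\ell)/\nm{\pi(y/\ell)}$. Let $\sC$ be the ball of radius $D$ about $0$ in $\RR^{2N}$, and let $\sA=UB(U^\top\cdot)$ with $U$ from Lemma \ref{lem:chain}. This operator is $L$-Lipschitz and quasimonotone, and its norm equals $2\mu$ everywhere. By Lemma \ref{lem:exist}, $\SM\ne\emptyset$.

Let $x$ be the output and $y=U^\top x/\ell$. Since $y_N=0$, we have $\pi_i(y)\le e^{-y_i}$ for every $i$. Therefore
\[
\ip{\pi(y)}y\le\sum_{i:\pi_i>0}\pi_i\log\frac1{\pi_i}\le\log N .
\]
As $\nm{\pi(y)}\ge N^{-1/2}$, the unit vector $\nu=-\sA x/(2\mu)$ satisfies $\ip\nu x\le\ell\sqrt N\log N\le D/2$. If $\nm x<D$, then $r(x)=2\mu$. If $\nm x=D$, then
\[
r(x)^2=\min_{t\ge0}\nm{tx/D-2\mu\nu}^2\ge\min_{t\ge0}\,(t^2-2\mu t+4\mu^2)=3\mu^2 .
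\]
In both cases $r(x)>\varepsilon$.
\end{proof}

\begin{remark}
By part (i), the order $1/\varepsilon$ in \eqref{bound} is optimal for every fixed $m>0$, and the whole bound is optimal up to a constant when $\varepsilon\ll LD\le m$. By part (ii), the bound is optimal up to a factor $\log^2(LD/\varepsilon)$ when $m\le\varepsilon\ll LD$. Taking $\varepsilon=m$ in part (ii) also shows that no deterministic method has a dimension-free bound $G(LD/m)\,LD/\varepsilon$ with $G(t)=o(t/\log^2t)$ as $t\to\infty$. In particular, the order $1/\varepsilon$ cannot be attained uniformly without a lower bound on the norm of $\sA$.
\end{remark}

\section{Conclusion}\label{sec:5}
A positive lower bound on the norm of a Lipschitz quasimonotone operator lowers the dimension-free complexity of the variational inequality from essentially $\varepsilon^{-2}$ to $\varepsilon^{-1}$. A projection algorithm with two adaptively weighted momentum terms attains the improved order without knowing the lower bound. Its iterates converge weakly, and its last residual is $o(1/k)$. Two questions remain open. The upper and lower bounds do not determine the joint dependence on $m$ and $\varepsilon$ in the range $\varepsilon\ll m\ll LD$. We also do not know whether the extragradient step in Algorithm \ref{alg} can be replaced by the cheaper reflected step of \eqref{ksv}.

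\end{document}
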